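# Sampling for Bayesian Mixture Models: Sharp Limits on Polynomial-Time Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Reflected Metropolis–Hastings Random Walk (RMRW) can sample the power posterior of a two-component Gaussian mixture in $\mathbb R^d$, and how much asymmetry it tolerates. For equal weights, Mou, Ho, Wainwright, Bartlett and Jordan bounded its mixing time by $d^{1.5}(d+\|\theta_0\|^2)^{4.5}$. In their sample-size regime, we find the optimal relaxation time up to universal constants, for every $\theta_0$ and every power $\beta\ge1$. Its worst case is $d^{5/4}\min(\beta,d)^{1/4}$, attained at an intermediate separation. For centered mixtures with weights $(1\pm\omega)/2$ and fixed $\beta$, we prove a sharp threshold at $\omega=\sqrt{\beta/d}$. Up to it, RMRW mixes in polynomial time at every separation. Any constant factor above it, there is a separation at which RMRW needs $e^{c\omega d}$ steps, whatever the step size.

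## 1 Introduction

Posteriors of mixture models are multimodal, and few samplers for them come with guarantees. Tosh and Dasgupta proved slow mixing for a collapsed Gibbs sampler [3], and NP-hardness of sampling for worst-case data [4]. On the positive side, Mou et al. [1] considered power posteriors, which temper the likelihood for the sake of robustness [2]. For the symmetric two-component Gaussian mixture, they added a sign flip to the Metropolis random walk and gave a polynomial mixing bound with no separation condition. Their bound is never below $d^6$, and they asked what happens for less symmetric mixtures.

Later work has studied conditional mixing on the same posterior [5] and general chains with symmetry moves [7]. Kumar et al. [6] sample the ordinary posterior of a mixture with random means, by first localizing it with an estimator. For smooth, strongly log-concave targets, Andrieu et al. [8] found the exact dimension dependence of random walk Metropolis. To our knowledge, the order of convergence of RMRW, and its behavior under unequal weights, have remained unknown.

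The mechanisms behind our answers are familiar from mean-field spin systems. A continuous phase transition slows local dynamics polynomially [10], while a discontinuous one slows them exponentially [11]. Unbalanced groups produce discontinuous transitions in low-rank matrix estimation [13], and entropic barriers can defeat MCMC in nonlinear regression [12]. We show that the mixture power posterior has a transition of each kind, and we locate the boundary between them.

### 1.1 Contributions

- **Exact order for equal weights.** We prove matching upper and lower bounds on the relaxation time, uniformly in dimension, power and separation. The lower bound covers all rotation-invariant increments. For $\beta=1$, it also holds, up to logarithms, for the mixing time from the initialization in [1].
- **A sharp threshold for unequal weights.** Polynomial mixing at every separation survives up to imbalance $\sqrt{\beta/d}$ and fails beyond it. The failure occurs for typical data from a correctly specified model, however large the sample.
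- **Sharp isoperimetry.** We find the Cheeger constant of the population power posterior on a half-space. For $\beta=1$ its worst case is of order $d^{-1/8}$. The bound in [1] is at best $d^{-4}$.

From [1] we take the strategy of splitting the population posterior into a marginal along $\theta_0$ and log-concave conditionals. We use none of its results. In fact, its Lemma 5 places the turning point of the potential at $\|\theta_0\|$ on every line parallel to $\theta_0$. Equation (5) below shows that the turning point moves, and disappears far from the axis. This movement is what produces the transition.

### 1.2 Organization and notation

Section 2 gives the model and Section 3 the main results. Sections 4 and 5 state the geometric and Markov chain tools. Section 6 contains the main proofs, and auxiliary proofs are in the appendix.

**Notation.** The symbols $c,C,\lesssim,\asymp$ involve universal constants unless stated otherwise. We write $Z$ for a standard normal variable, $\varphi$ for its density, and $\sigma$ for an independent fair sign. Let $a=\|\theta_0\|$, and rotate so that $\theta_0=ae_1$. For $\theta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, set
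$$\rho=\|y\|,\qquad v=\|\theta\|^2,\qquad u=a^2x^2,\qquad q=u+v.$$
Let $\mathsf C(\nu)$ be the least constant such that $\mathbb E_\nu|f-\mathrm{med}f|\le\mathsf C(\nu)\,\mathbb E_\nu\|\nabla f\|$ for all locally Lipschitz $f$. It is the reciprocal of the Cheeger constant, and it suffices to test Lipschitz $f$. We write $\nu^+$ for $\nu$ conditioned on $\{x\ge0\}$.

## 2 Problem set-up

For a known imbalance $\omega\in[0,1/2]$, consider
$$f_\theta=\tfrac{1+\omega}{2}\,\mathcal N\big((1-\omega)\theta,I_d\big)+\tfrac{1-\omega}{2}\,\mathcal N\big(-(1+\omega)\theta,I_d\big).\tag{1}$$
Every mean-zero Gaussian mixture with these weights and identity covariances has this form. The model of [1] is $\omega=0$. Given i.i.d. data $X_1,\dots,X_n\sim f_{\theta_0}$, the power posterior under the flat prior is
$$\pi(\theta)\propto\prod_{i=1}^n f_\theta(X_i)^{\beta/n}\propto e^{-U(\theta)}.$$
Throughout, $d\ge4$ and $\beta\ge1$.

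From the state $\theta$, RMRW draws an increment $\xi$, proposes $\theta'=\sigma(\theta+\xi)$, and accepts with probability $\min\{1,\pi(\theta')/\pi(\theta)\}$. *Step size* $\eta$ means $\xi\sim\mathcal N(0,\eta I_d)$. Let $P$ be the kernel and $\mathcal E$ its Dirichlet form. Define
$$t_{\rm rel}=\sup_f\frac{\mathrm{Var}_\pi f}{\mathcal E(f)},\qquad t_{\rm mix}(\varepsilon)=\min\{k\ge1:d_{\rm TV}(\mu P^k,\pi)\le\varepsilon\},$$
where $\mu=\mathcal N(0,I_d/\beta)$. For $\beta=1$ this is the mixing time in [1].

With Gaussian increments, $P$ is positive semidefinite (compare [22]). Indeed, both $\min\{\pi(\theta),\pi(\theta')\}$ and the proposal density are positive semidefinite kernels, hence so is their product. Therefore
$$d_{\rm TV}(\nu P^k,\pi)\le\|\nu/\pi\|_\infty^{1/2}\,e^{-k/t_{\rm rel}}.\tag{2}$$

Our sample-size condition is that of [1], up to the logarithmic factor:
$$n\ge C\big(\beta^2(1+a^2)+d\big)\big(d\log n+\log(1/\delta)\big).\tag{3}$$

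## 3 Limits of the reflected random walk

### 3.1 Exact order of the relaxation time

Let $\gamma=(d-1)/\beta$, and let $w_0>0$ solve $w_0\,\mathbb E\tanh^2(\sqrt{w_0}Z)=\gamma$. Define the *critical separation* $a_c$ by
$$a_c^2=\frac{\mathbb E\tanh^2(\sqrt{w_0}Z)}{\mathbb E\,\mathrm{sech}^2(\sqrt{w_0}Z)}.$$
We will see that $a_c\asymp(d/\beta)^{1/4}$. Set
$$\tau=\frac{a^2}{a_c^2}-1,\qquad N=\sqrt{d\min(\beta,d)},\qquad \chi=1+\min\Big\{\frac1{|\tau|},\sqrt N\Big\},$$
$$L=\beta\min\{1,a^2+a_c^2\},\qquad \ell=\sqrt{\chi/L}.$$

**Theorem 1.** *Let $\omega=0$ and assume (3). With probability at least $1-\delta$:*

*(a) for every rotation-invariant law of $\xi$, we have $t_{\rm rel}\ge c\,d\chi$;*

*(b) with step size $\eta=1/(Ld)$, we have $t_{\rm rel}\le C\,d\chi$.*

The optimal relaxation time is thus of order $d$ at small and at large separation. At $a=a_c$ it rises to $d^{5/4}\min(\beta,d)^{1/4}$, which is $d^{3/2}$ when $\beta\ge d$.

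**Corollary 1.** *On the same event:*

*(a) with $\eta=1/(Ld)$, we have $t_{\rm mix}(\varepsilon)\lesssim d\chi\big(\beta(1+a^2)+\sqrt{\beta d}+\log(1/\varepsilon)\big)$;*

*(b) if $\beta=1$ and $a=a_c$, this step size gives $t_{\rm mix}(1/4)\lesssim d^{5/4}\log d$, while every rotation-invariant law of $\xi$ gives $t_{\rm mix}(1/4)\gtrsim d^{5/4}/\log^3d$.*

### 3.2 A sharp threshold for unequal weights

**Theorem 2.** *(a) For each $b_0>1$ there are $c,C>0$, depending only on $b_0$, with the following property. If*
$$b_0\sqrt{\beta/d}\le\omega\le c,$$
*then there is $\theta_0$ with $\|\theta_0\|^2\le C\omega d/\beta$ such that, under (3) and with probability at least $1-\delta$, every step size gives*
$$d_{\rm TV}(\mu P^k,\pi)\ge1-e^{-c\omega d}\qquad\text{for all }k\le e^{c\omega d}.$$

*(b) For each $\beta\ge1$ there is $C$, depending only on $\beta$, with the following property. Let $d\ge C$ and $\omega\le\sqrt{\beta/d}$, let $\theta_0$ be arbitrary, and suppose that $n\ge C(1+a^2)(d+a^2)(d\log n+\log(1/\delta))$. With probability at least $1-\delta$, a step size $\eta\asymp1/(d^2(d+a^2))$ gives*
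$$t_{\rm mix}(1/4)\le C(d+a^2)^8.$$

For example, take $\beta=1$. Weights $\frac12\pm0.5/\sqrt d$ allow polynomial mixing at every separation, while weights $\frac12\pm0.51/\sqrt d$ can force $e^{c\sqrt d}$ steps.

### 3.3 Geometric intuition

This subsection is only motivation. For fixed $\beta$ and moderate separation, entropy holds $\|\theta\|$ near $r=\sqrt{d/\beta}$. With $b=\omega r$, the effective potential of $x$ is roughly
$$\beta\big(x^2/2-\mathbb E|\sigma ax+br+rZ|\big).$$
Its second derivative is $\beta$ minus a multiple of $\varphi(ax/r-b)+\varphi(ax/r+b)$.

If $b\le1$, this sum peaks at $x=0$. As $a$ grows, the central well flattens and then splits. For $b=0$ the flat well has width $d^{1/8}$, and crossing it with steps of length $d^{-1/2}$ takes time $d^{5/4}$. If $b>1$, the sum peaks away from zero. A deeper well then forms while the central one is still stable, and the chain is trapped.

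### 3.4 Proof sketch

For $\omega=0$, let $\pi_0\propto e^{-U_0}$ be the population power posterior, where
$$U_0(\theta)=\beta\big(v/2-\mathbb E\log\cosh\langle\theta,X\rangle\big).\tag{4}$$

**Step 1.** We follow the most likely value of $\rho$ as $x$ varies, and show that the potential along this curve has a single well of width $\ell$ on $x\ge0$. This leads to the following result.

**Theorem 3.** *We have $\mathsf C(\pi_0^+)\asymp\ell$. Moreover, under $\pi_0$ the density of $x$ is at most $C/\ell$, and $\mathbb E\rho\lesssim\sqrt{d/L}$.*

**Step 2.** The difference $U-U_0$ has a small Lipschitz constant on all of $\mathbb R^d$, so these estimates pass to $\pi$.

**Step 3.** A step of the chain moves $|x|$ by $O((Ld)^{-1/2})$ in root mean square, and a distance $\ell$ must be crossed. This gives the lower bound $Ld\ell^2=d\chi$. A conductance argument matches it.

Theorem 2 is proved separately, by making Section 3.3 precise.

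## 4 Geometry and isoperimetry

### 4.1 General tools

The first tool is a form of Hardy's inequality. The second is a known perturbation principle (see [18]). Both are proved in Appendix A.1.

**Lemma 1.** *Let $p\asymp e^{-W}$ on an interval with left endpoint $s_0$. Suppose that $W$ is nondecreasing, and that $W'\gtrsim1/l$ outside a set of length $O(l)$. Then $\int p\lesssim l\,p(s_0)$ and*
$$\int|g-g(s_0)|\,p\lesssim l\int|g'|\,p$$
*for all Lipschitz $g$. The mirror-image statement also holds.*

In particular, a density comparable to a unimodal one on an interval of length $R$ has $\mathsf C\lesssim R$.

**Lemma 2.** *Let $\psi$ have $\nu$-median zero and Lipschitz constant at most $1/(4\mathsf C(\nu))$. Let $\nu'\propto e^{-\psi}\nu$. Then*
$$\mathbb E_\nu e^{2|\psi|}\le2,\qquad\mathbb E_\nu(\nu'/\nu)^2\le4,\qquad\mathsf C(\nu')\le2\mathsf C(\nu).$$

### 4.2 The population power posterior

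Define
$$T(u,v)=\mathbb E\tanh^2(\sqrt u+\sqrt vZ),\qquad A(u,v)=u^{-1/2}\,\mathbb E\tanh(\sqrt u+\sqrt vZ),$$
with $A(0,v)=1-T(0,v)$ by continuity. As in analyses of the EM algorithm [14], the potential depends only on $(x,\rho)$. Gaussian integration by parts gives
$$\partial_xU_0=\beta x(T-a^2A),\qquad\partial_\rho U_0=\beta\rho T.\tag{5}$$
Subscripts $u$ and $v$ denote partial derivatives, and $\varsigma=\sqrt{1+v}$.

**Lemma 3.** *At every $\theta\neq0$:*

*(a) $T\asymp\partial_\rho(\rho T)\asymp\min(1,q)$, $\ A\asymp(1+q)^{-1/2}$, and $-A_u\asymp A/(1+q)$.*

*(b) $0\le T_u=-A_v\le A/(2v)$, $\ T_u\lesssim\min\{\varsigma^{-3},(u\varsigma)^{-1}\}$, and $|T_v|\lesssim\varsigma^{-3}$.*

*(c) $D:=a^2T_u+T_v$ is nonnegative. For each $Q$ there is $c_Q>0$ such that $D\ge c_Q(1+a^2)$ when $q\le Q$.*

The proof is in Appendix A.2. Next, for $x\ge0$ let
$$W(x)=\min_{\rho>0}\{U_0(x,\rho)-(d-1)\log\rho\}.$$
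The minimizer is $\rho=\sqrt w$, where $w$ is the unique solution of $wT=\gamma$.

**Lemma 4.** *Under $\pi_0^+$, the density of $x$ is comparable to $e^{-W}/\int e^{-W}$, and $\mathbb E[\rho^2\mid x]\lesssim w\le w_0$. There is $x_*\ge0$ such that $W$ decreases on $[0,x_*]$ and increases afterwards, with $x_*=0$ exactly when $a\le a_c$. Furthermore:*

*(a) $|W'(x)|\gtrsim1/\ell$ whenever $\min\{x,|x-x_*|\}\ge\ell$;*

*(b) $W'\lesssim1/\ell$ on $[x_*,x_*+\ell]$.*

The proof is in Section 6.1.1.

## 5 Bounds on the RMRW spectral gap

### 5.1 Two bounds for Metropolis chains

The first bound is the close-coupling argument of [8], adapted to even functions.

**Lemma 5.** *Consider random walk Metropolis without reflection, with target $\nu$ and step size $\eta\le l^2$. Suppose it accepts with probability at least $\alpha$ from every point of the support. If $\mathsf C(\nu)\le l$, its spectral gap is at least $c\alpha^4\eta/l^2$. If instead $\nu$ is even and $\mathsf C(\nu^+)\le l$, the same bound holds on even functions.*

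The second controls acceptance through a one-dimensional marginal, as Sherlock and Roberts [20] did for spherical targets. Let $x^{(k)}$ be the first coordinate after $k$ steps.

**Lemma 6.** *Let RMRW be stationary for an even density $\pi$, with any rotation-invariant increment. For $2\le p\le d/2$,*
$$\big\||x^{(1)}|-|x^{(0)}|\big\|_p\lesssim\frac pd\,\|\rho\|_{L^p(\pi)}.$$

Both lemmas are proved in Appendix A.3.

### 5.2 Passing to the sample power posterior

Write $\mathbb E_n$ for the sample average. For an affine half-space $H$, possibly empty or all of $\mathbb R^d$, let $s_H=2\cdot\mathbf 1_H-1$. Define
$$\Delta_n=\sup_H\big\|(\mathbb E_n-\mathbb E)[X\,s_H(X)]\big\|.$$

**Lemma 7.** *In model (1), let $\mathfrak d=d\log n+\log(1/\delta)\le cn$. With probability at least $1-\delta$, we have $\Delta_n\lesssim(1+a)\sqrt{\mathfrak d/n}$.*

The proof is in Appendix A.4. This is the only property of the data that we use.

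## 6 Proofs

### 6.1 Proofs for the population power posterior

#### 6.1.1 Proof of Lemma 4

**Scales.** By Lemma 3(a), $T/A\asymp\min(q,\sqrt q)$. Hence
$$T/A\asymp s\iff q\asymp s(1+s).\tag{6}$$
At $(x,\rho^2)=(0,w_0)$ we have $T/A=a_c^2$ and $T=a_c^2/(1+a_c^2)$. Thus $w_0\asymp a_c^2(1+a_c^2)$ and $\gamma\asymp a_c^4$.

It follows that $La_c^2\gtrsim N$, with $La_c^2\asymp N$ when $|\tau|\le1$. Treating $|\tau|\ge N^{-1/2}$ and $|\tau|<N^{-1/2}$ separately, we obtain
$$\ell\lesssim a_c,\qquad\min\{1,\ |\tau|+\ell^2/a_c^2\}\asymp1/\chi.\tag{7}$$

**The marginal.** Fix $x$. Put $\rho=\sqrt w\,e^s$ and $\Psi(s)=U_0-(d-1)\log\rho-W(x)$. The marginal density is proportional to $e^{-W(x)}\int e^{-\Psi}ds$.

We have $\Psi'=\beta\rho^2T-(d-1)$, and $\frac{d}{ds}\log(\rho^2T)\in[1,C]$ by Lemma 3(a). Therefore
$$(d-1)(e^s-1-s)\le\Psi(s)\le(d-1)(e^{Cs}-1-Cs)/C.$$
So $\int e^{-\Psi}\asymp\int e^{2s-\Psi}\asymp d^{-1/2}$. This proves the comparison with $e^{-W}$ and the bound $\mathbb E[\rho^2\mid x]\lesssim w$.

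**Monotonicity.** From now on, evaluate all quantities at $\rho^2=w$. Dots denote derivatives in $t=x^2$ along this curve. Put $J=\log(T/A)$ and $h=a^2e^{-J}$. Then
$$W'(x)=\beta xT(1-h),\qquad h(0)=1+\tau.$$
Differentiate $wT=\gamma$, and note that $T+wT_v=\frac12(T+\partial_\rho(\rho T))\asymp T$. We get
$$\dot w=-\frac{wD}{T+wT_v}\le0,\qquad\dot T\asymp D,\qquad\dot v=\frac{T-wa^2T_u}{T+wT_v}\le1,$$
and
$$\dot J=\frac{\dot T}{T}+\frac{a^2|A_u|}{A}+\dot v\,\frac{T_u}{A}.\tag{8}$$

If $h\le2$, Lemma 3(b) gives $wa^2T_u\le a^2A/2\le T$, so $\dot v\ge0$. Thus, for $a>0$, the function $h$ decreases strictly once it is at most $2$. It tends to zero as $t\to\infty$. If $\tau>0$, let $t_*$ be the unique solution of $h=1$. Otherwise let $t_*=0$. Then $x_*=\sqrt{t_*}$ has the stated monotonicity properties.

**Lower bound on $\dot J$.** Suppose $h(t)\in[1/2,2]$. Then $h(0)\ge1/2$, so $a^2\ge a_c^2/2$ and
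$$q=(1+a^2)t+w\lesssim(1+a^2)(t+a_c^2).$$
Fix $Q\ge1$ such that $T/A>2$ whenever $q>Q$. If $q\le Q$, the first term of (8) is $\gtrsim(1+a^2)/q$ by Lemma 3(c). If $q>Q$, then $a>1$, and the second term is $\gtrsim(1+a^2)/q$. In both cases $\dot J\gtrsim1/(t+a_c^2)$.

Integrate this from $t_*$, stopping if $h$ leaves $[1/2,2]$. With $\tau_-=\max(-\tau,0)$, we obtain for all $t$
$$\frac{|1-h|}{1+h}\gtrsim\tau_-+\frac{|t-t_*|}{t+t_*+a_c^2}.\tag{9}$$

**Upper bound on $\dot J$.** Lemma 3(b) gives $tD\le uT_u+v|T_v|\lesssim T$ and $vD\lesssim(1+a^2)T$. So each term of (8) is at most $C\min\{1/t,(1+a^2)/v\}$.

Let $K_0$ be a large constant. If $a>K_0a_c$, then (6) at $t_*$ and the bound $w\lesssim a_c^2(1+a^2)$ give $t_*\ge a_c^2$. If $a\le K_0a_c$, then
$$a_c^4\asymp wT\lesssim v\min\{1,(1+a^2)v\},$$
which gives $v\gtrsim a_c^2(1+a^2)$. Hence
$$\max\{\dot J,\ \dot T/T\}\lesssim1/(t+a_c^2)\tag{10}$$
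for $t\ge t_*$ in the first case, and for all $t$ in the second.

In the second case, integrating over $[0,t_*]$ shows that $t_*\gtrsim a_c^2\log(1+\tau)$ when $\tau>0$. Together with (9) at $t=0$, this yields in all cases
$$\tau_-+\frac{t_*}{t_*+a_c^2}\asymp\min(1,|\tau|).\tag{11}$$

**Proof of (a).** Since $\dot T\ge0$, we have $T\gtrsim\min(1,a_c^2)$. Also, either $T\gtrsim1$ or $A\gtrsim1$. So $\beta(T+a^2A)\gtrsim L$.

Let $r=\min\{x,|x-x_*|\}$. Then $x|t-t_*|\gtrsim r(t+t_*)$, and (9) and (11) give
$$|W'(x)|\gtrsim Lr\min\{1,|\tau|+r^2/a_c^2\}.$$
For $r\ge\ell$, the right side is $\gtrsim L\ell/\chi=1/\ell$ by (7).

**Proof of (b).** On $[x_*,x_*+\ell]$ we have $t-t_*\le2\ell(x_*+\ell)\lesssim t_*+a_c^2$. At $t_*$, the value of $T$ is either $a_c^2/(1+a_c^2)$ or $a^2A$, so it is at most $L/\beta$. By (10), on the whole interval,
$$\beta T\lesssim L,\qquad1-h\lesssim\tau_-+\frac{\ell(x_*+\ell)}{t_*+a_c^2}.$$
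Since $x_*\tau_-=0$, we conclude from (11) and (7) that
$$W'\lesssim L\ell\Big(\tau_-+\frac{t_*+\ell^2}{t_*+a_c^2}\Big)\lesssim\frac1\ell.\qquad\square$$

#### 6.1.2 Proof of Theorem 3

We will choose a small constant $\kappa$ and then a large constant $K$. Set $x_1=\kappa a$ if $a>Ka_c$, and $x_1=0$ otherwise. Let $\Omega=\{x\ge x_1\}$. Fix a Lipschitz $f$, and put
$$\bar f(x)=\mathbb E[f\mid x],\qquad m=\bar f(\max\{x_1,x_*\}).$$

**The conditional laws.** Given $x$, the law of $y$ is rotation-invariant and log-concave. Any such law on $\mathbb R^k$, $k\ge2$, has Poincaré constant $\lesssim\mathbb E\|y\|^2/k$ [15]. For any log-concave law, $\mathsf C^2$ is at most a universal multiple of the Poincaré constant [16].

For $x\ge x_1$ we have $(d-1)/w=\beta T\gtrsim L$. This follows from $w\le w_0$ when $x_1=0$, and from $q\ge\kappa^2a^2$ otherwise. Hence, for $x\ge x_1$,
$$\mathbb E[\rho^2\mid x]\lesssim d/L,\qquad\mathbb E[|f-\bar f|\mid x]\lesssim L^{-1/2}\,\mathbb E[\|\nabla f\|\mid x].\tag{12}$$

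**The interaction.** Given $x$, the radius has density proportional to $e^{-H}$, where $H=U_0-(d-2)\log\rho$. By Lemma 3(a), $\partial_\rho^2H\gtrsim\beta(T+\gamma/\rho^2)$. We claim that on $\Omega$,
$$\partial_\rho\partial_xU_0=2\beta\rho x(a^2T_u+T_v)\lesssim\partial_\rho^2H.\tag{13}$$
The left side is nonnegative by Lemma 3(c). By Lemma 3(b), $\rho x|T_v|\lesssim v/\varsigma^3\lesssim T$. For the term $\rho xa^2T_u$ there are three cases.

- If $a\le1$, the same bound applies.
- If $a>1$ and $x\ge\kappa a$, the term is $\lesssim\rho/(x\varsigma)\lesssim1\lesssim T$.
- If $1<a\le Ka_c$, then $a\lesssim\sqrt\gamma$. The geometric mean of the two bounds on $T_u$ shows that the term is $\lesssim a\rho/\varsigma^2$. As $\rho^2/\varsigma^2\lesssim\sqrt T$, this is $\lesssim\sqrt{\gamma T}/\rho\le T+\gamma/\rho^2$.

We now use the asymmetric Brascamp–Lieb inequality of Menz and Otto [17] for the radial law:
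$$|\mathrm{Cov}(g_1,g_2)|\le\sup|g_2'/H''|\cdot\mathbb E|g_1'|.$$
It holds on $(0,\infty)$ here because Hoeffding's covariance kernel $\mathcal K$ is nonnegative, and $\int\mathcal K(\rho,s)H''(s)\,ds$ equals the density at $\rho$.

We have $\bar f'=\mathbb E[\partial_xf\mid x]-\mathrm{Cov}(f,\partial_xU_0\mid x)$. In the covariance, $f$ may be replaced by its spherical average in $y$. So (13) gives $|\bar f'|\lesssim\mathbb E[\|\nabla f\|\mid x]$ on $\Omega$.

Apply Lemma 1 to the marginal on each side of $\max\{x_1,x_*\}$, using Lemma 4(a). Together with (12), this gives
$$\int_\Omega|f-m|\,d\pi_0^+\lesssim\ell\int\|\nabla f\|\,d\pi_0^+.\tag{14}$$

**The remaining region.** Suppose $a>Ka_c$, and set $\rho_1=\kappa a\sqrt{1+a^2}$.

On $\{x\le2x_1,\ \rho\le2\rho_1\}$ we have $T/A\lesssim\kappa a^2$ and $a^2A\gtrsim L/\beta$. For small $\kappa$, it follows that $-\partial_xU_0\gtrsim Lx$ there.

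On $\{\rho\ge\rho_1\}$ we have $\rho^2T\gtrsim\kappa^4a^4$, which exceeds $2\gamma$ for large $K$. So $\partial_\rho H\ge\beta\rho T/2\gtrsim L\rho$ there.

Let $g=|f-m|$. Apply Lemma 1 in $x$, with $l=L^{-1/2}$, to $g$ times a cutoff that falls linearly from $1$ at $x_1$ to $0$ at $2x_1$. Apply it also in $\rho$, with a cutoff that rises from $0$ at $\rho_1$ to $1$ at $2\rho_1$. Since $\rho_1\sqrt L\ge x_1\sqrt L\gtrsim1$, we obtain, with integrals against $\pi_0^+$,
$$\int_{x\le x_1,\,\rho\le2\rho_1}g\lesssim\ell\int\|\nabla f\|+\int_\Omega g,\qquad\int_{\rho\ge2\rho_1}g\lesssim\ell\int\|\nabla f\|+\int_{\rho\le2\rho_1}g.$$
So (14) holds with the whole half-space in place of $\Omega$, and $\mathsf C(\pi_0^+)\lesssim\ell$.

Taking $f=\rho$ gives $\mathbb E\rho\le m+C\ell\lesssim\sqrt{d/L}$, by (12) and $\chi\lesssim d$. Lemma 4(b) gives $\int e^{-W}\gtrsim\ell e^{-W(x_*)}$, so the density of $x$ is at most $C/\ell$. Testing with $f=x$ then shows that $\mathsf C(\pi_0^+)\gtrsim\ell$. $\square$

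### 6.2 Proofs for equal weights

#### 6.2.1 Proof of Theorem 1

**Transfer to $\pi$.** Normalize $U$ as in (4), with $\mathbb E_n$ in place of $\mathbb E$. If $\Xi$ has density $\frac12\mathrm{sech}^2$, then $\tanh s=\mathbb E\,\mathrm{sign}(s-\Xi)$. Hence $U-U_0$ is $\beta\Delta_n$-Lipschitz.

We have $L\gtrsim\min\{\beta,\sqrt{\beta d}\}$. So $\ell\lesssim1$ unless $\beta\le d$ and $|\tau|\le1$. In that case $1+a^2\lesssim\sqrt{d/\beta}$ and $\ell^4\lesssim d^{1/2}\beta^{-3/2}$. In all cases,
$$\ell^2\lesssim1+\frac{d}{\beta^2(1+a^2)}.$$
By Lemma 7, a large constant in (3) therefore makes $\ell\beta\Delta_n$ and $\Delta_n$ as small as we wish.

Let $\psi$ be $U-U_0$ minus its $\pi_0$-median. All the functions involved are even, so we can apply Lemma 2 to $\pi_0^+$. We apply it to $\psi$, and also to a small multiple of $(\rho-\mathrm{med}\,\rho)/\ell$. With Theorem 3 and Cauchy–Schwarz, this gives
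$$\mathsf C(\pi^+)\lesssim\ell,\qquad\|\rho\|_{L^p(\pi)}\lesssim\sqrt{d/L}+p\ell,\qquad\pi(|x|\in I)\lesssim\sqrt{|I|/\ell}\tag{15}$$
for all $p\ge2$ and all intervals $I$.

**Part (a).** By (15), $\mathrm{Var}_\pi|x|\gtrsim\ell^2$. By Lemma 6 with $p=2$, $\mathcal E(|x|)\lesssim1/(Ld)$. Thus $t_{\rm rel}\gtrsim Ld\ell^2=d\chi$.

**Part (b).** We first bound the acceptance probability from below at every state. In the tails, we use the gradient to offset the curvature, as in [9].

With probability at least $1/10$, both $\|\xi\|^2\le20/L$ and $\langle\nabla U_0,\xi\rangle\le-\sqrt\eta\,\|\nabla U_0\|$ hold. On this event,
$$U(\theta+\xi)-U(\theta)\le C+\frac{10\Gamma}{L}-\frac{\|\nabla U_0(\theta)\|}{\sqrt{Ld}},\tag{16}$$
where $\Gamma\ge0$ bounds the top eigenvalue of $\nabla^2U_0$ on the segment. Since $\mathbb EXX^\top\succeq I$,
$$\nabla^2U_0\preceq\beta I\qquad\text{and}\qquad\nabla^2U_0\preceq\beta\,\mathbb E[\tanh^2\langle\theta,X\rangle\,XX^\top].$$

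Put $s^2=a^2+a_c^2$. If $s\ge1$, then $\Gamma\le L$. If $s<1$, then $L=\beta s^2$ and $Ls^2\gtrsim d$. Hence $\|\xi\|\lesssim s$ and $\Gamma\lesssim\beta\min(1,v+s^2)$. Fix a large constant $K_1$.

- If $v\le K_1s^2$, then $\Gamma\lesssim L$.
- If $v>K_1s^2$, then $a^2A\le T/2$ and $\Gamma\lesssim\beta T$. By (5), $\|\nabla U_0\|\ge\beta T\sqrt v/2$. The last term of (16) is then at least $c\sqrt{K_1}\,\beta T/L$ in size, which exceeds $10\Gamma/L$.

So (16) is at most a constant in every case, and the acceptance probability is at least a universal $\alpha>0$.

The operator $P$ preserves parity. On odd functions it is multiplication by the rejection probability, so its gap there is at least $\alpha$. On even functions it agrees with the unreflected chain. There, Lemma 5 and (15) give a gap $\gtrsim\eta/\ell^2=1/(d\chi)$. $\square$

#### 6.2.2 Proof of Corollary 1

**Part (a).** We have $0\le\mathbb E_n\log\cosh\langle\theta,X\rangle\le a|x|+2\|\theta\|$. Gaussian concentration gives
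$$\log\|\mu/\pi\|_\infty\le\log\mathbb E_\mu e^{\beta(a|x|+2\|\theta\|)}\lesssim\beta(1+a^2)+\sqrt{\beta d}.$$
Now apply (2).

**Part (b).** Here $L\asymp1$, $\ell^2\asymp d^{1/4}$ and $x_*=0$. We may assume that $d$ is large. We first show that
$$\mathrm{KL}(\mu\|\pi)\lesssim\log d.\tag{17}$$
Since $W'(x)\le x$, Lemmas 1 and 4 show that the $\pi_0$-density of $x$ is $\gtrsim\ell^{-1}e^{-x^2/2}$. The marginals therefore contribute at most $\log(C\ell)$ to $\mathrm{KL}(\mu\|\pi_0)$. Given $x$, the law of $y$ is a standard Gaussian tilted by a $1$-Lipschitz function, which contributes at most $1/2$. Finally, $\mathbb E_{\pi_0}e^{2|\psi|}\le2$ and the entropy inequality give
$$\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\mu\|\pi_0)+\mathbb E_\mu\psi+\log\mathbb E_{\pi_0}e^{-\psi}\le\tfrac32\mathrm{KL}(\mu\|\pi_0)+C.$$

By (17) and Markov's inequality, $\mu/\pi\le d^C$ on a set of $\mu$-measure at least $7/8$. Conditioning on this set and using (2) proves the upper bound.

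For the lower bound, we use the forward–backward martingale argument of [21]. Let $g=|x|$, and write $g_j$ and $(Pg)_j$ for values along the stationary chain. Then
$$g_j-g_{j-2}=\big(g_j-(Pg)_{j-1}\big)-\big(g_{j-2}-(Pg)_{j-1}\big).$$
The first brackets are martingale differences, and the second are reversed martingale differences. Each has $L^p$ norm at most $2\|g_1-g_0\|_p$. Martingale differences satisfy $\|\sum M_j\|_p^2\lesssim p\sum\|M_j\|_p^2$ for $p\ge2$.

Take $p=C_2\log d$ and sum over even $j$. Lemma 6 and (15) give
$$\|g_k-g_0\|_p\lesssim p^{3/2}\sqrt{k/d}.$$
Fix a small $c_1>0$. If $k\le c\,d\ell^2/p^3$, the event $|g_k-g_0|>c_1\ell$ has stationary probability at most $e^{-p}$. By the entropy inequality, its probability from $\mu$ is at most $(\mathrm{KL}(\mu\|\pi)+\log2)/p$. This is below $0.1$ for large $C_2$.

Thus $\mu P^k(|x|\le2c_1\ell)\ge0.8$. By (15), $\pi(|x|\le2c_1\ell)\le1/4$ when $c_1$ is small. $\square$

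### 6.3 Proofs for unequal weights

In model (1), $X$ is $S\theta_0$ plus standard Gaussian noise, where $S\in\{1-\omega,-1-\omega\}$ has mean zero. We can couple $S$ with $\sigma$ so that $\mathbb E|S-\sigma|\le2\omega$. With $Y=\langle\theta,X\rangle$, we may take
$$U=\beta\Big[\tfrac{1+\omega^2}2v+\omega\,\mathbb E_nY-\mathbb E_n\log\cosh(Y+\omega v+\mathrm{artanh}\,\omega)\Big].$$
Define
$$F(x,\rho)=\mathbb E\big|Sax+\omega v+\sqrt vZ\big|,\qquad\tilde U=\beta\big[\tfrac{1+\omega^2}2v-F\big].$$
We have $|\log\cosh s-|s||\le\log2$ and $|Y+s|-|s|=\int_0^1Y\,\mathrm{sign}(rY+s)\,dr$. It follows that
$$|U-\tilde U|\le2\beta(1+\Delta_n\sqrt v).\tag{18}$$

#### 6.3.1 Proof of Theorem 2(a)

Constants here may depend on $b_0$. Put $b=\omega\sqrt{d/\beta}\ge b_0$ and $M=\omega d$. Since $M\ge1/\omega$, taking $\omega$ small makes both $M$ and $d/M$ large.

**A double well.** Define the even, nonnegative function
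$$G(z)=\mathbb E|\sigma z+1+Z/b|-\mathbb E|1+Z/b|.$$
Then $G''(z)=b[\varphi(b+bz)+\varphi(b-bz)]$, so
$$G''''(0)=2b^3(b^2-1)\varphi(b)>0.$$
Hence $2G(z_1)/z_1^2>G''(0)$ for some $z_1>0$. This also holds for $b=\infty$, where $G(z)=(|z|-1)_+$.

Choose $1/\lambda$ strictly between these two numbers, and let $V(z)=z^2/(2\lambda)-G(z)$. Then $V(z_1)<0$, while $V>0$ on some interval $(0,z_0]$. So for some $\alpha>0$,
$$V>-\alpha\ \text{ on }[0,z_0],\qquad V>4\alpha\ \text{ on }[z_0/2,z_0],\qquad V(z_1)<-4\alpha.\tag{19}$$
These inequalities persist under small changes of $1/b$. By compactness of $[0,1/b_0]$, finitely many choices of $(\lambda,z_0,z_1,\alpha)$ cover all $b\ge b_0$.

**The posterior.** Take $a^2=\lambda M/\beta$. Use the coordinates $z=\beta ax/M$ and $s=\beta v/d$. Under $\mu$, we have $z\sim\mathcal N(0,\lambda/M)$, and $ds$ is chi-squared with $d$ degrees of freedom. Also
$$\beta F=M\,\mathbb E|Sz+s+\sqrt sZ/b|.$$

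Fix a small $\kappa>0$, and then take $\omega$ small in terms of $\kappa$. By Lemma 7 and (3), we may assume that $\Delta_n\le\kappa$. Let $\mathcal S=\{|s-1|\le\kappa\}$.

Note that $\beta\le\omega M$, $\sqrt{\beta d}\le M$ and $M|z|\le d\sqrt{\lambda\omega s}$. By (18), a constant multiple $m$ of $\pi$ therefore satisfies
$$m=\mu\,e^{M(G(z)+O(\kappa))}\ \text{ on }\mathcal S\cap\{|z|\le z_1+1\},\qquad m\le\mu\,e^{C\sqrt\omega\,d(1+s)}\ \text{ everywhere}.$$
The second bound, Cauchy–Schwarz and chi-squared concentration give $m(\mathcal S^c)\le e^{-c\kappa^2d}\le e^{-3\alpha M}$.

Let $B=\mathcal S\cap\{|z|\le z_0\}$. The first bound and (19) give
$$m(B)\le e^{2\alpha M},\qquad m(B\cap\{|z|\ge z_0/2\})\le e^{-3\alpha M},\qquad m(\mathbb R^d)\ge e^{3\alpha M}.$$
For the last inequality, integrate over $z\in[z_1,z_1+\kappa]$, where $\mu(\mathcal S\mid z)\ge1/2$. In particular, $\pi(B)\le e^{-\alpha M}$. On the other hand, $\mu(B^c)\le e^{-cM}$, and $\mu\le e^{\alpha M}m$ on $B$ because $G\ge0$.

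**No step size escapes.** Consider a state in $B$ with $|z|\le z_0/2$. We claim that its proposal lies in $\mathcal S\setminus B$ with probability at most $e^{-5\alpha M}$. Both sets are symmetric, so the reflection plays no role.

If $\beta\eta\le4\kappa$, the increment of $z$ is Gaussian with variance at most $4\lambda\kappa/M$. It must exceed $z_0/2$ in size, which proves the claim for small $\kappa$.

If $\beta\eta>4\kappa$, the increment of $s$ is $\beta(2\langle\theta,\xi\rangle+\|\xi\|^2)/d$. It exceeds $\beta\eta/2>2\kappa$ except with probability $e^{-c\kappa d}$. The proposal then lies outside $\mathcal S$, and the claim again follows.

By stationarity, the $m$-flow into $\mathcal S^c$ is at most $m(\mathcal S^c)$. Hence
$$\int_BP(\theta,B^c)\,m(\theta)\,d\theta\le m(\mathcal S^c)+e^{-3\alpha M}+e^{2\alpha M}e^{-5\alpha M}\le3e^{-3\alpha M}.$$
A union bound over the first $k$ steps, using $\mu\mathbf 1_B\le e^{\alpha M}m$, gives
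$$\mu P^k(B^c)\le e^{-cM}+3ke^{-2\alpha M}.$$
Since $\pi(B)\le e^{-\alpha M}$, the result follows. $\square$

#### 6.3.2 Proof of Theorem 2(b)

Constants here may depend on $\beta$. Let $R^2=C_1(d+a^2)$ with $C_1$ large, and let $\eta=(dR)^{-2}$. Put
$$\Omega=\{|x|\le R,\ \rho\le R\},\qquad\Omega_+=\Omega\cap\{x\ge0\}.$$
The sample size ensures that $R\Delta_n\le1$, so $|U-\tilde U|\lesssim1$ on $\Omega$ by (18). Also
$$|\partial_xF|\le a+1+2\omega|x|,\qquad|\partial_\rho F|\le1+2\omega\rho,\tag{20}$$
so $\|\nabla\tilde U\|\lesssim R$ on $\Omega$. Let $\nu\propto e^{-\tilde U}\mathbf 1_{\Omega_+}$.

**The radius.** Put $r^2=(d-2)/\beta$ and $b=\omega r\le1$. For $H=\tilde U-(d-2)\log\rho$, equation (20) gives
$$\partial_\rho H=\beta(\rho-r^2/\rho)+O(1+\omega|\rho-r|).$$
So $H$ has bounded oscillation on an interval $|\rho-r|\le C$. Outside it, $H$ increases away from $r$ with slope $\gtrsim|\rho-r|$.

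Under $\nu$, the law of $\rho$ given $x$ is therefore comparable to a unimodal law. The density of $x$ is comparable to a multiple of $e^{-\beta\phi}$, where
$$\phi(x)=\tfrac{1+\omega^2}2x^2-F(x,r).$$

**The marginal.** Let $\Lambda=(\log d)^{3/4}$. We show that on $x\ge0$, the function $\phi$ is within $O(\Lambda)$ of one that first decreases and then increases. By (20), $\phi$ increases for $x\ge x_2:=2(a+1)$. It remains to treat $[0,x_2]$.

*Case 1: $a^2\le r\Lambda$.* Here $x^2+ax\lesssim r\Lambda$. Replacing $S$ by $\sigma$ and $v$ by $r^2$ gives
$$\phi=x^2/2-F_0+O(\Lambda),\qquad F_0(x)=\mathbb E|\sigma ax+br+rZ|.$$
With $z=ax/r$, the function $F_0''$ is a nonnegative multiple of $e^{-z^2/2}\cosh(bz)$. This is nonincreasing for $z\ge0$, because $b\le1$. So $x-F_0'(x)$ is convex and vanishes at zero. It can change sign only once, from negative to positive.

*Case 2: $a^2>r\Lambda$.* Put $z=ax/\sqrt v\ge\frac12\min\{ax/r,a\}$. The two values of $(Sax+\omega v)/\sqrt v$ are
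$$\zeta_\pm=\pm z+\omega(\sqrt v-z).$$
Since $x\le4a$, we have $\omega\sqrt v\le1+4\omega z$. Hence $|\zeta_\pm\mp z|\le1+z/2$. Differentiating $F$ gives
$$\partial_xF\ge(1-\omega^2)\,a\,\mathbb P(\zeta_-\le Z\le\zeta_+)-2\omega x\ge c\,a\min\{1,ax/r\}-2\omega x.$$
So $\phi$ decreases on $[0,c_2a]$ for a small constant $c_2$.

On $[c_2a,x_2]$ we have $z\gtrsim\min\{a^2/r,a\}$ and $\min\{\zeta_+,-\zeta_-\}\ge z/2-1$. Removing $Z$ from $F$ thus costs $O((r+a)e^{-cz^2})=O(1)$. Therefore
$$F=(1-\omega^2)ax+\omega^2v+O(1),$$
and $\phi$ is a convex quadratic up to $O(1)$ on this interval. Joining the pieces continuously proves the claim in both cases.

**Isoperimetry.** The uniform law on a sphere of radius at most $R$ has $\mathsf C\lesssim R$. With Lemma 1 for the radius, the function $\bar f=\mathbb E_\nu[f\mid x]$ satisfies
$$\mathbb E_\nu[|f-\bar f|\mid x]\lesssim R\,\mathbb E_\nu[\|\nabla f\|\mid x].$$
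Since $|\partial_x\tilde U|\lesssim R$, the covariance formula for $\bar f'$ gives $|\bar f'|\lesssim R^2\,\mathbb E_\nu[\|\nabla f\|\mid x]$. Lemma 1 for the marginal now yields $\mathsf C(\nu)\le e^{O(\Lambda)}R^3$. The same bound holds for $\pi$ conditioned on $\Omega_+$, whose density is comparable to $\nu$.

From any point of $\Omega_+$, the following hold together with probability $\gtrsim1$: the coordinate $\xi_1$ points toward $x=R/2$, $\ \langle(0,y),\xi\rangle\le-\rho\sqrt\eta$, and $\|\xi\|^2\le2d\eta$. Then $\theta+\xi\in\Omega_+$, and $U$ changes by $O(1)$. By Lemma 5, the unreflected chain on $\Omega_+$ has relaxation time at most $e^{O(\Lambda)}d^2R^8$.

**The negative half.** Fix $v$, and let $g(s)=\mathbb E|s+\omega v+\sqrt vZ|$ and $o(s)=g(s)-g(-s)$. For $s\ge0$ we have $g''(s)\le g''(-s)$. So $o$ is concave on $[0,\infty)$, and $o(s)/s$ is nonincreasing there. For $x\ge0$ it follows that
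$$F(x,\rho)-F(-x,\rho)=\tfrac{1+\omega}2\,o\big((1-\omega)ax\big)-\tfrac{1-\omega}2\,o\big((1+\omega)ax\big)\ge0.$$
Thus, from every point of $\Omega\setminus\Omega_+$, RMRW moves into $\Omega_+$ with probability $\gtrsim1$.

Let $\pi_\Omega$ be $\pi$ conditioned on $\Omega$, and let $\mathcal E_\Omega$ be the Dirichlet form of RMRW with this target. By stationarity, for every $f$ and every constant $m$,
$$\int_{\Omega\setminus\Omega_+}(f-m)^2d\pi_\Omega\lesssim\mathcal E_\Omega(f)+\int_{\Omega_+}(f-m)^2d\pi_\Omega.$$
Take $m$ to be the mean of $f$ on $\Omega_+$. Half of all proposals are unreflected, so this chain also has relaxation time at most $e^{O(\Lambda)}d^2R^8$.

**Removing the truncation.** By (18), $|U-\beta v/2|\le\beta v/4+C(1+a^2)$ everywhere. Let $\mu'$ be $\mu$ conditioned on $\{v\le20d\}$, an event of probability at least $0.95$. With $C$ independent of $C_1$,
$$\|\mu'/\pi\|_\infty\le e^{C(d+a^2)},\qquad\pi(\Omega^c)\le e^{C(d+a^2)-R^2/8}.$$
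By (2), the restricted chain started from $\mu'$ is within $0.05$ of $\pi_\Omega$ after $k\lesssim d^3R^{10}$ steps. The original chain agrees with it until leaving $\Omega$. The probability of leaving by then is at most $k\|\mu'/\pi\|_\infty\pi(\Omega^c)$.

For large $C_1$, both this probability and $\pi(\Omega^c)$ are below $0.05$. Hence $t_{\rm mix}(1/4)\le k\lesssim(d+a^2)^8$. $\square$

## 7 Discussion

The guarantee of [1] can be improved in its rate and in its scope, and each improvement has an exact limit. The worst-case relaxation time is $d^{5/4}\min(\beta,d)^{1/4}$. For fixed $\beta$, equal weights can be relaxed to imbalance $\sqrt{\beta/d}$, and to no larger constant multiple of it.

Our lower bounds concern random walk algorithms, and do not rule out samplers that use an estimate of $\theta_0$. From the Gaussian initialization, we match upper and lower bounds only at $\beta=1$ and $a=a_c$, and only up to logarithms. Theorem 2(b) treats fixed $\beta$, and its exponent is not optimized. The imbalance threshold for $\beta\gtrsim d$ remains open, and the ordinary posterior $\beta=n$ lies outside condition (3).

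## Appendix A: Proofs of auxiliary results

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, the hypothesis gives $W(s')-W(s)\ge c(s'-s)/l-C$ for $s'\ge s$. Hence $\int_{s'\ge s}p\lesssim l\,p(s)$. Now use $|g(s')-g(s_0)|\le\int_{s_0}^{s'}|g'|$ and Fubini's theorem.

For Lemma 2, apply the definition of $\mathsf C(\nu)$ to $\mathrm{sign}(\psi)(e^{2|\psi|}-1)$, after truncating $\psi$. This gives $\mathbb Ee^{2|\psi|}-1\le\frac12\mathbb Ee^{2|\psi|}$, which is the first claim. The second follows from $\mathbb E(\nu'/\nu)^2\le\mathbb Ee^{-2\psi}\,(\mathbb Ee^{\psi})^2$.

Finally, let $f$ be bounded with $\nu$-median $m$. Then $(f-m)e^{-\psi}$ has $\nu$-median zero, so
$$\mathbb E_{\nu'}|f-m|\le\mathsf C(\nu)\,\mathbb E_{\nu'}\|\nabla f\|+\tfrac14\mathbb E_{\nu'}|f-m|.$$
Rearranging gives the third claim. $\square$

### A.2 Proof of Lemma 3

Let $Y=xZ_a+\rho Z$, where $Z_a\sim\mathcal N(a,1)$ is independent of $Z$. Then $T=\mathbb E\tanh^2Y$. Differentiating (4) twice in $\rho$ gives $\partial_\rho(\rho T)=\mathbb E[Z^2\tanh^2Y]$. Both are $\asymp\min(1,q)$, because $\mathbb EY^4\le3q^2$ and $\mathbb P(|Y|\ge c\sqrt q,\ |Z|\ge c)\ge1/2$.

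Let $p_v$ be the density of $\Xi+\sqrt vZ$, where $\Xi$ has density $\frac12\mathrm{sech}^2$. It is even and log-concave, and $\partial_vp_v=\frac12p_v''$. With $m=\sqrt u$,
$$T=1-2p_v(m),\qquad A=\frac2m\int_0^mp_v.$$
Consequently,
$$T_u=-A_v=-\frac{p_v'(m)}m,\qquad T_v=-p_v''(m),\qquad A_u=\frac1{m^3}\int_0^ms\,p_v'(s)\,ds.$$

The Fourier transform of $p_v$ is
$$\hat p(k)=e^{-vk^2/2}\,\frac{\pi k/2}{\sinh(\pi k/2)}.$$
It is positive and decreasing on $k>0$, and $\int_0^\infty k^j\hat p\asymp\varsigma^{-j-1}$ for $0\le j\le4$. Fourier inversion and Taylor's theorem give $p_v\lesssim\varsigma^{-1}$ and $|p_v''|\lesssim\varsigma^{-3}$ everywhere, as well as
$$p_v(s)\asymp\varsigma^{-1},\qquad-p_v'(s)\asymp s\,\varsigma^{-3}\qquad(0<s\le c\varsigma).$$
An integration by parts gives $|s\,p_v'(s)|\lesssim\int_0^\infty|(k\hat p)'|\lesssim\varsigma^{-1}$.

Substitute these bounds, and use $\int_0^\infty s|p_v'|=1/2$. We get $A\asymp(m+\varsigma)^{-1}$, $-A_u\asymp(m+\varsigma)^{-3}$, and the stated bounds on $T_u$ and $T_v$. Also, $\sqrt v\,p_v(s)=\mathbb E\varphi((s-\Xi)/\sqrt v)$ increases with $v$. Hence so does $\sqrt vA$, which means $-A_v\le A/(2v)$.

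For (c), note that $D$ is the derivative of $T$ in $x^2$ at fixed $\rho$. Since $T=1-2\,\mathbb Ep_{\rho^2}(xZ_a)$,
$$D=\mathbb E\big[Z_a^2\,r_{\rho^2}(xZ_a)\big],\qquad r_w(s):=-p_w'(s)/s.$$
The function $r_w(s)$ is continuous on $w\ge0$, $s\in\mathbb R$. It is positive near $s=0$, and hence everywhere by log-concavity.

On the event $Z_a^2\le6(1+a^2)$, we have $(xZ_a)^2\le6q$. This event carries at least half of $\mathbb EZ_a^2=1+a^2$. For $q\le Q$, the claim follows by compactness. $\square$

### A.3 Proofs of Lemmas 5 and 6

**Lemma 5.** Let $P$ be the kernel in the lemma, and let $\|\theta-\theta'\|\le r:=\alpha\sqrt\eta$. The two proposal laws are within $\alpha/2$ in total variation. Each proposal is at least as likely to be accepted from the point of lower density. So the two transition laws overlap in mass at least $\alpha/2$.

Take a set $B$ with $\nu(B)\le1/2$, and define
$$B_1=\{\theta\in B:P(\theta,B^c)<\alpha/4\},\qquad B_2=\{\theta\notin B:P(\theta,B)<\alpha/4\}.$$
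These sets are at distance at least $r$. Let $B_3$ be the rest of the support. By reversibility, the flow out of $B$ is at least $\alpha\nu(B_3)/8$.

If $\nu(B_1)$ or $\nu(B_2)$ is below $\nu(B)/2$, then $\nu(B_3)\ge\nu(B)/2$. Otherwise, the test function $\min\{1,\mathrm{dist}(\cdot,B_1)/r\}$ gives $\nu(B_3)\ge r\nu(B)/(2l)$. The conductance is therefore $\gtrsim\alpha^2\sqrt\eta/l$, and the gap is at least half its square [19].

In the even case, apply this argument to the chain on $\mathbb R^d/\{\pm1\}$. All the sets are then symmetric, and the test function is even. $\square$

**Lemma 6.** Zero increments contribute nothing, so assume $\xi\neq0$. Write $\xi=(\xi_1,\xi_\perp)$ and $e=\xi_\perp/\|\xi_\perp\|$. Given $\xi$, the stationary acceptance probability is $\int\min\{\pi(\theta),\pi(\theta+\xi)\}\,d\theta$. Splitting this integral at $\langle y,e\rangle=-\|\xi_\perp\|/2$ bounds it by
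$$\pi\big(|\langle y,e\rangle|\ge\|\xi_\perp\|/2\big)\le2^p\,\|\xi_\perp\|^{-p}\,\mathbb E_\pi|\langle y,e\rangle|^p.$$
An accepted move changes $|x|$ by at most $|\xi_1|$. The vector $e$ is uniform and independent of the ratio $\xi_1/\|\xi_\perp\|$, which has the same law as for a standard Gaussian vector. For $p\le d/2$, this ratio and each coordinate of $e$ have $L^p$ norm $\lesssim\sqrt{p/d}$. Multiplying the two bounds proves the lemma. $\square$

### A.4 Proof of Lemma 7

Take a $1/2$-net of the unit sphere with at most $5^d$ points. Half-spaces induce at most $(n+1)^{d+1}$ sign patterns on the sample. Symmetrization and Hoeffding's lemma give
$$\mathbb Ee^{\lambda\Delta_n}\le5^d(n+1)^{d+1}\max_{\|e\|=1}\mathbb E\exp\Big(\frac{8\lambda^2}{n^2}\sum_{i=1}^n\langle e,X_i\rangle^2\Big).$$
Each $\langle e,X_i\rangle$ has sub-Gaussian norm $\lesssim1+a$. So the last expectation is at most $\exp(C\lambda^2(1+a)^2/n)$ whenever $\lambda(1+a)\le cn$. Choose $\lambda=\sqrt{n\mathfrak d}/(1+a)$ and apply Markov's inequality. $\square$

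## References

1. W. Mou, N. Ho, M. J. Wainwright, P. L. Bartlett, M. I. Jordan. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153, 2019.
2. J. W. Miller, D. B. Dunson. Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.* 114, 2019.
3. C. Tosh, S. Dasgupta. Lower bounds for the Gibbs sampler over mixtures of Gaussians. *ICML*, 2014.
4. C. Tosh, S. Dasgupta. The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. *COLT*, 2019.
5. X. Cheng, B. Wang, J. Zhang, Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. arXiv:2306.10506, 2023.
6. S. Kumar, P. Sarkar, K. Tian, Y. Zhu. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319, 2026.
7. Mixing of symmetry-aware Markov chains. arXiv:2612.35953, 2026.
8. C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. arXiv:2211.08959, 2022.
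9. S. Power. Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279, 2026.
10. J. Ding, E. Lubetzky, Y. Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. *Comm. Math. Phys.* 289, 2009; and Censored Glauber dynamics for the mean field Ising model. *J. Stat. Phys.* 137, 2009.
11. P. Cuff, J. Ding, O. Louidor, E. Lubetzky, Y. Peres, A. Sly. Glauber dynamics for the mean-field Potts model. *J. Stat. Phys.* 149, 2012.
12. A. S. Bandeira, A. Maillard, R. Nickl, S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.
13. T. Lesieur, F. Krzakala, L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *J. Stat. Mech.*, 2017.
14. Y. Wu, H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935, 2019.
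15. S. G. Bobkov. Spectral gap and concentration for some spherically symmetric probability measures. *Lecture Notes in Math.* 1807, 2003.
16. M. Ledoux. Spectral gap, logarithmic Sobolev constant, and geometric bounds. *Surveys in Differential Geometry* IX, 2004.
17. G. Menz, F. Otto. Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. *Ann. Probab.* 41, 2013.
18. P. Cattiaux, A. Guillin. Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. *Bernoulli* 28, 2022.
19. G. F. Lawler, A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.* 309, 1988.
20. C. Sherlock, G. Roberts. Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* 15, 2009.
21. A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134, 2006.
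22. P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 2005.
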